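# How Depth, Width and Task Similarity Jointly Determine Catastrophic Forgetting — An Exact Law for Feature-Learning Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear theories of continual learning predict that a sufficiently overparameterized model does not forget unrelated tasks. We show that this fails over long task sequences once features are allowed to move, however slowly. We study nonlinear residual networks of any depth $L\ge2$, with all layers trained to convergence on $T$ randomly permuted or rotated copies of a dataset. In a high-dimensional limit with weak feature learning, we derive the exact average forgetting as a function of depth, width and task similarity. For wide networks and fully permuted tasks the answer is universal. The predictions on task $t$ are multiplied by $(T/t)^{(L-1)/(2L)}$, and the average forgetting is $(L-1)^2/(L+1)$ times the loss of the zero predictor. On fully permuted tasks, the limiting forgetting is strictly *increasing* in the width.

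## 1 Introduction

A network trained on one task after another tends to lose what it learned earlier. The standard benchmark for this effect creates each task by permuting the pixels of one dataset. Permuting only some of the pixels gives control over task similarity (Kirkpatrick et al., 2017).

Goldfarb et al. (2024) solved a model of this benchmark exactly: linear regression on two tasks that differ by a random rotation of a fraction $\alpha$ of the dimensions. At high overparameterization, their normalized forgetting is $\alpha^2(1-\alpha)^2$. It peaks at intermediate similarity and vanishes for unrelated tasks. They left open how this extends to nonlinear networks, to more than two tasks, and to actual network width.

We treat the three questions together and find a different picture. In our regime each single task is learned almost as a kernel method would learn it. But each task also leaves a small second-order change in the upper layers, and these changes add up. They raise the gain of the path through which all earlier tasks are read out, so old predictions overshoot. A model with fixed features cannot show this effect.

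Our contributions are:

- An exact limiting law for the predictions on past tasks, and hence for the average forgetting. It covers every depth, pixel permutations as well as rotations, and arbitrary labels on linearly independent inputs.
- A universal constant. On fully permuted tasks, wide networks forget $(L-1)^2/(L+1)$ of the null loss. This is $1/3$ for two layers and $1$ for three.
- A reversal of the usual role of overparameterization. On these tasks wider networks forget more, and the forgetting vanishes at the narrow end of our scaling regime.

## 2 Analysis

### 2.1 Data Model and Assumptions

Fix $n$, nonzero labels $y\in\mathbb R^n$, and a positive definite $G\in\mathbb R^{n\times n}$ with unit diagonal. The data matrix $X\in\mathbb R^{n\times p}$ is arbitrary subject to $XX^\top=G$. Task $t\in\{1,\dots,T\}$ is $(X_t,y)$, where
$$X_t=XO_t,\qquad O_t=Q\begin{bmatrix}Q^{(t)}&\\&I_{\lfloor sp\rfloor}\end{bmatrix}Q^\top .$$
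The *similarity* $s=1-\alpha\in[0,1)$ is the fraction of untouched dimensions. The matrices $Q,Q^{(1)},\dots,Q^{(T)}$ are independent and of one of two kinds.

- **Rotations.** They are Haar orthogonal. Any two tasks are then related as in Goldfarb et al. (2024).
- **Permutations.** They are uniform permutation matrices. Here we also require that each row of $X$ sums to zero and that $\max_{i,k}|X_{ik}|\to0$ as $p\to\infty$.

The learner has width $N$ and $L\ge2$ weight layers:
$$h^1=W_1x,\qquad h^l=h^{l-1}+W_l\,\sigma(h^{l-1})\quad(2\le l<L),\qquad f(x)=\frac{a^\top\sigma(h^{L-1})}{\gamma N}.$$
For $L=2$ this is the usual two-layer network. The parameter $\gamma$ sets the strength of feature learning.

**Assumption 1.** The activation $\sigma$ is odd and $C^2$, the functions $\sigma,\sigma',\sigma''$ are bounded, and $\mu=\mathbb E_{\xi\sim\mathcal N(0,1)}\sigma'(\xi)\ne0$.

Examples are tanh and erf.

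### 2.2 The Learning Scheme and its Scaling Regime

**Scheme 1.** Initialize $W_1$ and $a$ with independent standard Gaussian entries, and set $W_2=\dots=W_{L-1}=0$. For $t=1,\dots,T$, run gradient flow on $|f(X_t)-y|^2$ to convergence, with one common learning rate for $W_1$, $\sqrt N W_l$ and $a$. Call the result $f_t$.

This is the maximal update scaling (Yang and Hu, 2021), with residual branches that start at zero as in Zhang et al. (2019).

**Definition 2 (Forgetting).** The average forgetting is
$$F=\frac1T\sum_{t=1}^T\Big(|f_T(X_t)-y|^2-|f_t(X_t)-y|^2\Big).$$

Fix $\varsigma,\omega\in[0,\infty)$. For each $\tau>0$, take any sequences $\gamma,s,T$, indexed by $N$, such that
$$\gamma\to0,\qquad \gamma^2T\to\tau,\qquad sT\to\varsigma,\qquad \frac{\tau^{1-1/L}}{\gamma^2N}\to\omega. \tag{1}$$
Thus $\varsigma$ measures similarity and $\omega$ measures narrowness.

We let $p\to\infty$, then $N\to\infty$, then $\tau\to\infty$. The phrases "with high probability" and "in probability" refer to this iterated limit. The case $\omega=0$ includes sending the width to infinity before sending $\gamma$ to zero.

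### 2.3 Key Result: Interplay between Depth, Width and Similarity

Let $\xi\sim\mathcal N(0,G)$, and write $\circ$ for the entrywise product of matrices. Define
$$\Gamma=\mu^{-2}G,\quad \Phi=\mu^{-2}\,\mathbb E\,\sigma(\xi)\sigma(\xi)^\top,\quad \Psi=\mu^{-2}\,\mathbb E\,\sigma'(\xi)\sigma'(\xi)^\top,\quad K=\Psi\circ\Gamma .$$
Gaussian integration by parts gives $\Phi\succeq G$. Also $\Psi\succeq\mathbf 1\mathbf 1^\top$, so $K\succeq\Gamma$. Put
$$A=\Gamma K^{-1},\qquad \chi=\operatorname{tr}(K^{-1}\Phi),\qquad |v|_*^2=v^\top K^{-1}v,\qquad \beta=\frac{L-1}{2L}.$$
Let $H(z)\in\mathbb R$ and $w(z)\in\mathbb R^n$ solve
$$H'=L\big(|y|_*^2-|m|_*^2-\chi\omega\Lambda^2\big),\qquad w'=\frac{\varsigma}{\Lambda}A(y-m),\qquad \Lambda=H^\beta,\quad m=\Lambda w, \tag{2}$$
with $H(0)=0$ and $w(0)=0$. Lemma 7 shows that this system is well posed.

Here $z$ is the fraction of tasks seen so far, $\Lambda(z)$ is the rescaled gain of the upper layers, and $m(z)$ is the mean prediction on a task not yet seen.

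**Theorem 3.** Under Assumption 1 and (1), with high probability Scheme 1 fits each task exactly when it is trained on it. Moreover, in probability,
$$\frac1T\sum_{t=1}^T\big|f_T(X_t)-\pi(t/T)\big|^2\to0,\qquad\text{where}\quad \pi(z)=m(1)+\frac{\Lambda(1)}{\Lambda(z)}\big(y-m(z)\big).$$
Consequently,
$$F\to\mathcal F_L(\varsigma,\omega)=\int_0^1|\pi(z)-y|^2\,dz .$$

The appendices contain the full proof.

**Proof sketch.** We expand the effect of one task to second order in $\gamma$. This shows that the upper layers follow a noisy version of the dynamics of a deep linear network. A Lyapunov function drives these dynamics away from initialization. An approximate conservation law then forces the layers into one aligned rank-one path, whose gain obeys (2). Task $t$ is stored as a first-layer displacement along this path, sized for the gain $\Lambda(t/T)$. It is later read out at gain $\Lambda(1)$.

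#### 2.3.1 Extremal cases

**Corollary 4 (Wide networks, unrelated tasks).** If $\varsigma=\omega=0$, then $\pi(z)=z^{-\beta}y$ and
$$\mathcal F_L(0,0)=\frac{(L-1)^2}{L+1}\,|y|^2 .$$

*Proof.* Here $H=L|y|_*^2z$, and $\int_0^1(z^{-\beta}-1)^2dz=L-\frac{4L}{L+1}+1$. ∎

For $s=0$, the infinite-width tangent kernel between different tasks is zero, so the linearized network forgets nothing. Corollary 4 shows that arbitrarily weak feature learning replaces this zero by a constant determined by the depth.

For all $\varsigma$ and $\omega$, the profile $\pi$ is unbounded near $0$. The forgetting of the worst task therefore tends to infinity.

**Corollary 5 (Wider networks forget more).** The function $\mathcal F_L(0,\omega)$ is strictly decreasing in $\omega$ and tends to $0$ as $\omega\to\infty$. For given $\gamma$ and $T$, recall that $\omega\propto1/N$.

*Proof.* For $\omega>0$, $H(z)$ is proportional to $H_0(C\omega^{1/(2\beta)}z)$, where $H_0'=1-H_0^{2\beta}$ and $H_0(0)=0$. Separating variables gives
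$$\frac{d\log H_0(z)}{d\log z}=\int_0^1\frac{1-H_0(z)^{2\beta}}{1-H_0(z)^{2\beta}v^{2\beta}}\,dv .$$
This decreases strictly from $1$ to $0$ as $z$ grows. So for each $z<1$, the ratio $\Lambda(1)/\Lambda(z)$ decreases strictly in $\omega$ from $z^{-\beta}$ to $1$. Dominated convergence finishes the proof. ∎

The reason is that a narrow network produces a random output on each new task. Cancelling that output lowers the gain, which is the term $-\chi\omega\Lambda^2$ in (2). Width removes this brake.

**Corollary 6 (Intermediate similarity).** If $G=I$, then $\mathcal F_L(\varsigma,0)$ attains its maximum at some $\varsigma\in(0,\infty)$, and it is $O(1/\varsigma)$ as $\varsigma\to\infty$.

*Proof.* Here $A=A_0I$ with $A_0>0$. For small $\varsigma$, system (2) gives
$$\pi(z)-y=\Big(z^{-\beta}-1+\varsigma A_0\frac{1-z^{1-\beta}}{1-\beta}+O(\varsigma^2z^{-\beta})\Big)y ,$$
so the forgetting initially increases.

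Next, $H(z)=H_1(\varsigma z)/\varsigma$ and $m(z)=m_1(\varsigma z)$, where $(H_1,m_1)$ is the solution for $\varsigma=1$. This also shows continuity in $\varsigma$. Writing $m_1=(1-k)y$, we have
$$H_1'=L|y|_*^2k(2-k),\qquad k'=-A_0k-\beta(1-k)H_1'/H_1 .$$
Hence $0<k(z)\le e^{-A_0z}$, and $H_1$ is increasing and bounded. Finally,
$$\pi(z)-y=\big[(H_1(\varsigma)/H_1(\varsigma z))^\beta k(\varsigma z)-k(\varsigma)\big]y,$$
whose squared norm has integral $O(1/\varsigma)$. ∎

So a peak at intermediate similarity persists. It now occurs at $s\asymp1/T$, and the curve no longer returns to zero at $s=0$.

## 3 Discussion

**Comparison to linear and kernel models.** Goldfarb and Hand (2023) and Goldfarb et al. (2024) treat two linear tasks. Longer sequences have been analyzed with fixed features (Doan et al., 2021; Evron et al., 2022; Karpel et al., 2026). Theorem 3 describes what happens beyond about $\gamma^{-2}$ tasks, when the features can no longer be treated as fixed.

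**Comparison to Graldi et al. (2025).** This is the closest work on feature learning. It derives implicit dynamical mean-field equations for two-layer networks on a fixed number of tasks. Its experiments show that feature learning increases forgetting and that width does not help under maximal update scaling. We solve the long-sequence limit at every depth, and we show that weak feature learning only postpones the forgetting.

**Comparison to other nonlinear analyses.** Shan et al. (2024) study a Gibbs formulation using statistical mechanics. Taheri et al. (2025) bound forgetting for quadratic networks in the kernel regime. Schliserman et al. (2026) prove local convergence and construct counterexamples for homogeneous networks. Mirzadeh et al. (2022) and Guha and Lakshman (2024) find that width reduces forgetting in other regimes. We know of no earlier exact long-sequence law for fully trained nonlinear networks of arbitrary depth.

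**Origins of the techniques.** The estimate within one task is a lazy-training argument (Chizat et al., 2019). Reading the second-order effect of a task as meta-learning follows Nichol et al. (2018). Balancedness is due to Arora et al. (2018) and Du et al. (2018), and its use to prove alignment to Ji and Telgarsky (2019). Dohare et al. (2024) observed weight growth on long sequences of permuted tasks.

### 3.1 Limitations and Future Work

The theorem is an iterated limit with $n$ fixed and $s=O(1/T)$. We give no convergence rates and report no experiments. Strong feature learning, ReLU activations and Gaussian initialization of the inner layers are not covered.

Like Goldfarb et al. (2024), we measure squared loss. When $\varsigma=0$, the limiting predictions are positive multiples of the labels, so the theorem does not imply classification errors. The same holds for the linear peak $\alpha^2(1-\alpha)^2$, which comes from predictions $(1+\alpha(1-\alpha))y$. A corresponding law for classification error remains open.

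## Appendix A: Preliminaries

**Proof outline.** This appendix treats system (2) and the limit $p\to\infty$. Appendix B replaces the network by a reduced process as $N\to\infty$. Appendix C analyzes that process as $\tau\to\infty$. Appendix D reads off the old predictions and proves Theorem 3.

**Lemma 7.** System (2) has a unique continuous solution on $[0,\infty)$ such that $H>0$ on $(0,\infty)$ and $1/\Lambda$ is integrable at $0$. It satisfies $H(z)\sim L|y|_*^2z$ as $z\to0$.

*Proof.* The asymptotic follows from continuity at $0$. Given $H$,
$$w(z)=\int_0^z\varsigma Ae^{-\varsigma A(z-z')}y\,H(z')^{-\beta}dz' .$$
Substitute this in the equation for $H$ and integrate. On a short interval $[0,z_1]$, the resulting map preserves the functions with $H(z)/(L|y|_*^2z)\in[\frac12,1]$. Its Lipschitz constant in the norm $\sup|H(z)|/z$ is $O(z_1^{2\beta})$. This gives local existence and uniqueness.

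Since $H\le L|y|_*^2z$, the solution continues unless $\liminf_{z\uparrow z_2}H(z)=0$ for some $z_2>0$. In that case choose points $z\uparrow z_2$ at which $H(z)\to0$ and $H(z)$ is the minimum of $H$ on $[z_2/2,z]$. At these points $H'\le0$.

The matrix $A$ is self-adjoint for $|\cdot|_*$, with eigenvalues in $(0,1]$. In its eigenbasis, the formula for $w$ gives $|m|_*\le(1-e^{-\varsigma z_2}+o(1))|y|_*$ at these points. Hence $H'>0$, a contradiction. ∎

**Notation.** For $v,v'\in\mathbb R^N$, put
$$\langle v,v'\rangle=v^\top v'/N,\qquad v\otimes v'=vv'^\top/N,\qquad \|v\|_q^q=\frac1N\sum_k|v_k|^q,\qquad \|v\|=\|v\|_2.$$
For $N\times N$ matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm nuc}$ is the nuclear norm.

We treat the readout as a layer $W_L=\langle a,\cdot\rangle$ with values in $\mathbb R$, so that $1\otimes v$ is identified with $v$. Write $\theta=(W_2,\dots,W_L)$. Tuples carry the product norm.

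Replace $\sigma$ by $\sigma/\mu$ and $\theta$ by $\mu\theta$, and rescale time. The function $f$ is unchanged, and now $\mathbb E\sigma'=1$. With residual $r=\gamma(y-f(X_t))$ and sample indices $i,j$, the flow is
$$\dot h^1_i=\sum_j\Gamma_{ij}r_j\delta^1_j,\qquad \dot W_l=\sum_ir_i\,\delta_i^l\otimes\sigma(h_i^{l-1})\quad(2\le l\le L). \tag{3}$$
The backward vectors are
$$\delta^L=1,\qquad \delta^{L-1}=\sigma'(h^{L-1})\odot a,\qquad \delta^{l-1}=\delta^l+\sigma'(h^{l-1})\odot W_l^\top\delta^l\quad(l<L),$$
where $\odot$ is the entrywise product of vectors.

**Lemma 8.** It suffices to prove Theorem 3 when $X_tX_{t'}^\top=sG$ for all $t\ne t'$.

*Proof.* We first show that $X_tX_{t'}^\top\to sG$ in probability as $p\to\infty$. Let $k=p-\lfloor sp\rfloor$, and consider one entry.

The untouched dimensions contribute a term with mean $\lfloor sp\rfloor G_{ij}/p$. Its variance is $O(1/p)$ for rotations and $O(\max_{i,j}X_{ij}^2)$ for permutations.

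Given $Q$, the other dimensions contribute a term with variance at most $1/(k-1)$. Its conditional mean is zero for rotations. For permutations it is $1/k$ times a product of two partial row sums, each with second moment at most $1$.

The trajectory of $\theta$ and of all first-layer preactivations depends only on their initial values and on the Gram matrix of the $nT$ inputs. These data converge in law.

Consider the set of such data for which every flow converges to zero residual at a point with a positive definite tangent kernel. This set is open, and the endpoints are continuous on it. Indeed, the flow is continuous over finite times, and near such a point its remaining length is $O(|r|)$. The portmanteau theorem gives the claim. ∎

From now on we use this Gram matrix. Let $\xi^0,\xi^1,\dots$ be independent $N\times n$ matrices with i.i.d. $\mathcal N(0,G)$ rows. Let $\Delta^t$ be the change of $h^1(X_t)$ during task $t$. Hats denote the state of the actual network. Task $t$ starts from
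$$h^1=\sqrt{1-s}\,\xi^t+\gamma\hat U_{t-1},\qquad\text{where}\quad\gamma\hat U_t=\sqrt s\,\xi^0+s\sum_{t'\le t}\Delta^{t'} .$$
After all $T$ tasks, its preactivations are
$$h^1=\sqrt{1-s}\,\xi^t+\gamma\hat U_T+(1-s)\Delta^t. \tag{4}$$

## Appendix B: From the Network to a Reduced Process

### B.1 The reduced process

Given a state $(\theta,U)$, put $M_l=I+W_l$ for $l<L$, and $M_L=W_L$. Write $M_{l:k}=M_l\cdots M_k$, which is $I$ when $l<k$. Define
$$b^L=1,\qquad b^{l-1}=M_l^\top b^l,\qquad B_l=\|b^l\|^2,\qquad\Theta=\sum_{l=1}^LB_lK_l .$$
Here $K_1=K$, $K_L=\Phi$, and $K_l=\Psi\circ\Phi$ otherwise. All these matrices are positive definite.

Let $\xi=\xi^t$ have columns $\xi_i$. Put $\phi_i=\sigma(\xi_i)$ and $D_i=\operatorname{diag}\sigma'(\xi_i)$, with $D_i=1$ on layer $L$. Below, $\mathbb E$ is conditional on the past unless said otherwise. Set
$$m_i=\langle b^1,U_i\rangle,\qquad \zeta_i=\langle b^1,\phi_i\rangle/\gamma,\qquad c=\Theta^{-1}(y-m-\zeta),\qquad \bar c=\mathbb Ec,$$
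$$\eta_l=\tfrac12\mathbb E\,c^\top K_lc,\qquad \kappa=\frac{\operatorname{tr}(\Theta^{-1}\Phi)}{\gamma^2N},\qquad Z_l=\sum_ic_i\,(D_ib^l)\otimes\phi_i,$$
$$q^1=U\bar c+(\eta_1-\kappa)b^1,\qquad q^l=M_lq^{l-1}+\eta_lb^l .$$
The *reduced process* starts from the same state as the network. Its step is
$$W_l\leftarrow W_l+\gamma(Z_l-\mathbb EZ_l)+\gamma^2\,b^l\otimes q^{l-1},\qquad U_i\leftarrow U_i+s(\Gamma\bar c)_i\,b^1 . \tag{5}$$

### B.2 Concentration

In this appendix $\tau$ is fixed and constants may depend on it. By (1), $N^{-1/2}\lesssim\gamma$ and $s\lesssim\gamma^2$. We write $Y=O(\rho)$ if every conditional moment of $\|Y\|/\rho$ is bounded.

For a matrix $W$, form the vector whose entries are $\sqrt N$ times the Euclidean norms of its rows, and likewise for its columns. Let $\|W\|_4$ be the larger of their $4$-norms. Then $\|W\|\le\|W\|_4$, and both $\|Wv\|_4$ and $\|W^\top v\|_4$ are at most $\|W\|_4\|v\|$.

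A vector or matrix is *regular* if it is determined by the past and has bounded $4$-norm. If $\theta$ is regular, so are all $b^l$ and all $W_kM_{k-1:2}$.

A random vector $Y$ is *$\rho$-diffuse* if $\langle\nu,Y\rangle=O(\rho\|\nu\|)$ for every $\nu$ determined by the past.

**Lemma 9.**

(a) Let $Y$ be $\rho$-diffuse. Then $EY=O(\rho\|E\|)$ for every matrix $E$ determined by the past. Also $\|\mathbb E\,Y'\otimes Y\|\lesssim\rho(\mathbb E\|Y'\|^2)^{1/2}$ for every random $Y'$.

(b) The vector $\phi_i$ is $\gamma$-diffuse. For regular $v$, both $(D_i-I)v$ and $(D_iD_j-\Psi_{ij}I)v$ are $\sqrt\gamma$-diffuse. For regular $W$, we have $\|W\phi_i\|_4=O(\gamma)$, and $(D_i-I)W\phi_i$ is $\gamma^{3/2}$-diffuse.

*Proof.* (a) The first claim follows from the singular value decomposition and Minkowski's inequality. For the second, use $\|\mathbb E\,Y'\otimes Y\|=\sup_{\|E\|=1}\mathbb E\langle Y',EY\rangle$.

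(b) All claims but the last follow from Hoeffding's inequality and $\|v\|_\infty\le N^{1/4}\|v\|_4$.

For the last, condition on the absolute values of the entries of $\xi_i$. Since $\sigma$ is odd, this fixes $D_i$ and leaves $\phi_i$ with independent centered entries. Thus
$$\langle\nu,(D_i-I)W\phi_i\rangle=O(N^{-1/2})\,\|W^\top(D_i-I)\nu\| .$$
The vector on the right is a sum of independent centered vectors whose squared norms total at most $CN^{-1/2}\|W\|_4^2\|\nu\|^2$. So it is $O(N^{-1/4}\|\nu\|)$. ∎

### B.3 One task

**Lemma 10 (Forward pass).** Let $\theta,U,v^1,\dots,v^L$ be regular, with $v^L$ a scalar. Let $\varepsilon\in[\sqrt\gamma,2]$ and $E_l$ be determined by the past, with $\|E_l\|\le\varepsilon$. Let $c=O(1)$ be any random vector in $\mathbb R^n$. Consider a network with
$$h_i^1=\xi_i+\gamma U_i+\gamma\sum_j\Gamma_{ij}c_jD_jv^1+O(\gamma\varepsilon)$$
and with weights $W_l+E_l+\gamma\sum_jc_j(D_jv^l)\otimes\phi_j+O(\gamma\varepsilon)$. Define
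$$\psi_i^l=M_{l:2}(\phi_i+\gamma U_i)-\phi_i+\gamma\sum_{k\le l}(K_kc)_i\,M_{l:k+1}v^k .$$
Then $h_i^l=\xi_i+O(\gamma)$ and
$$\sigma(h_i^l)=\phi_i+\psi_i^l+Y_i^l+O(\gamma\varepsilon).$$
Here $Y_i^l$ is a combination, with coefficients $1,c_1,\dots,c_n$, of $\gamma^{3/2}$-diffuse vectors of size $O(\gamma)$ that do not depend on $c$. The outputs are
$$f_i=\gamma^{-1}\langle b^1,\phi_i\rangle+\langle b^1,U_i\rangle+\sum_{k=1}^L(K_kc)_i\langle b^k,v^k\rangle+O(\varepsilon). \tag{6}$$

*Proof.* Let $\Sigma^1=\Gamma$, and $\Sigma^k=\Phi$ for $k\ge2$. We show by induction that $h_i^l=\xi_i+d_i^l+O(\gamma\varepsilon)$, where
$$d_i^l=\gamma U_i+\gamma\sum_{k\le l}\sum_j\Sigma^k_{ij}c_jD_jv^k+\sum_{2\le k\le l}W_k(\phi_i+\psi_i^{k-1}).$$
This holds for $l=1$. Suppose it holds for $l$. By Lemma 9, $\|d_i^l\|_4=O(\gamma)$, so Taylor's theorem gives
$$\sigma(h_i^l)=\phi_i+D_id_i^l+O(\gamma\varepsilon).$$
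In $D_id_i^l$, replace $D_iD_j$ by $\Psi_{ij}I$ and each remaining $D_i$ by $I$. The result is $\psi_i^l$, because
$$\psi_i^l-\psi_i^{l-1}=W_l(\phi_i+\psi_i^{l-1})+\gamma(K_lc)_iv^l.$$
The difference $Y_i^l$ has the stated form by Lemma 9(b).

Now multiply $\sigma(h_i^l)$ by the next weight matrix. Lemma 9(a) shows that $W_{l+1}Y_i^l$ and $E_{l+1}\phi_i$ are $O(\gamma\varepsilon)$. Also $\langle\phi_j,\phi_i\rangle=\Phi_{ij}+O(\gamma)$. This gives the claim for $l+1$, and at the last layer it gives (6). ∎

The estimates depend on $c$ only through $|c|$. They therefore hold uniformly over training time whenever the hypotheses do.

**Lemma 11.** Suppose the reduced state $(\theta,U)$ is regular and lies at distance $e\le1$ from $(\hat\theta,\hat U)$. Put $\varepsilon=e+\sqrt\gamma$. Outside an event whose probability is $O(\gamma^k)$ for every $k$, the next flow converges to zero residual with a positive definite tangent kernel, and
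$$\Delta_i=\gamma\sum_j\Gamma_{ij}c_jD_jb^1+O(\gamma\varepsilon). \tag{7}$$
Let $\mathcal E$ be the actual update minus the update (5), set to zero on the exceptional event. Then $\mathcal E=O(\gamma\varepsilon)$ and $\|\mathbb E\mathcal E\|\lesssim\gamma^2\varepsilon$.

*Proof.* **Convergence.** Lemma 10 with zero coefficients gives $r(0)=\gamma(y-m-\zeta)+O(\gamma\varepsilon)$. By (3), $\dot r=-\hat\Theta r$, where
$$\hat\Theta_{ij}=\Gamma_{ij}\langle\delta_i^1,\delta_j^1\rangle+\sum_{l=2}^L\langle\delta_i^l,\delta_j^l\rangle\langle\sigma(h_i^{l-1}),\sigma(h_j^{l-1})\rangle .$$
Each term is positive semidefinite. The term $l=L$ starts at $\Phi+O(\gamma)$ and is Lipschitz in $(h^1,\hat\theta)$ while $\hat\theta$ is bounded. These variables move at speed at most $C|r|$.

Discard the event that $|r(0)|$ or this initial kernel error exceeds $\sqrt\gamma$. By continuity, $\hat\Theta\succeq\Phi/2$ at all times. So $r$ decays exponentially and $(h^1,\hat\theta)$ moves by $O(\gamma)$.

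**First order.** For any $v$,
$$\|(\sigma'(h)-\sigma'(\xi))\odot v\|\lesssim\|h-\xi\|^{1/2}\|v\|_4.$$
Also $W_l^\top D_ib^l=W_l^\top b^l+O(\sqrt\gamma)$ by Lemma 9. Downward induction gives $\delta_i^l=D_ib^l+O(\varepsilon)$ uniformly in time, and hence $\hat\Theta=\Theta+O(\varepsilon)$.

Let $\vartheta$ denote training time, and put $c(\vartheta)=(I-e^{-\Theta\vartheta})c$. Duhamel's formula gives
$$\int_0^\infty|r-\gamma\dot c|\,d\vartheta=O(\gamma\varepsilon).$$
Integrating (3) proves (7). It also shows that Lemma 10 applies throughout training, with coefficients $c(\vartheta)$ and $v^l=b^l$.

**Second order.** Inserting Lemma 10 in (3), the change of $\hat W_l$ is
$$\gamma Z_l+\sum_iO(\gamma\varepsilon)\otimes\phi_i+\gamma\sum_i\int(D_ib^l)\otimes(\psi_i^{l-1}+Y_i^{l-1})\,dc_i+O(\gamma^2\varepsilon).$$
This gives the size bound for this component of $\mathcal E$.

Now take means. By Lemma 9(a), the second term has mean $O(\gamma^2\varepsilon)$. In the third term, dropping $Y_i^{l-1}$ and replacing $D_i$ by $I$ changes the mean by $O(\gamma^{5/2})$.

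We may also replace $D_i$ by $I$ in $\gamma\mathbb EZ_l$. Indeed, in $\gamma\,\mathbb E\,c_i((D_i-I)b^l)\otimes\phi_i$, the contribution of $\bar c$ vanishes by oddness. The contribution of $\zeta$ involves three centered factors, which must come from the same neuron. It is therefore diagonal, with entries at most $C|b_k^lb_k^1|/N^2$, and has norm $O(N^{-3/2})$.

Up to $O(\gamma^2\varepsilon)$, the mean change is thus
$$\gamma\, b^l\otimes\mathbb E\sum_i\int(\phi_i+\psi_i^{l-1})\,dc_i .$$
This equals $\gamma^2b^l\otimes q^{l-1}$, because
$$\mathbb E\sum_ic_i\phi_i=-\gamma\kappa b^1,\qquad \sum_i\int(K_kc)_i\,dc_i=\tfrac12c^\top K_kc.$$

Finally, $\hat U_i$ changes by $s\Delta_i/\gamma=O(\gamma^2)$. By (7) and Lemma 9, its mean change is $s(\Gamma\bar c)_ib^1+O(\gamma^2\varepsilon)$. The exceptional event alters all these means by $O(\gamma^k)$ for every $k$. ∎

**Proposition 12.** Stop at task $T$, or earlier if $\|\theta_t\|+\|U_t\|>\tau$. Up to this time, the maximum of $R_t=\|\theta_t\|_4+\|U_t\|_4$ is tight as $N\to\infty$. With probability tending to one, no exceptional event occurs. The distance $e_t$ between the two processes tends to zero uniformly, in probability.

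*Proof.* We have $\|v\otimes v'\|_4\le\|v\|_4\|v'\|+\|v\|\|v'\|_4$. So before stopping, the drift in (5) has $4$-norm at most $C\gamma^2(1+R_t)$, and $\mathbb E\|Z_l\|_4^4\lesssim(1+R_t)^4$.

Apply Burkholder's inequality to each row and column. For the stopped process and unconditional expectations, this gives
$$\mathbb E\max_{t'\le t}R_{t'}^4\lesssim1+\gamma^2\sum_{t'<t}\mathbb ER_{t'}^4 .$$
Gronwall's inequality proves tightness.

Now stop also when $R_t$ exceeds a large constant or $e_t>1$. Exceptional events have total probability $O(T\gamma^k)\to0$. On them, replace the actual update by (5). Lemma 11 gives
$$\mathbb Ee_{t+1}^2+\gamma\le(1+C\gamma^2)(e_t^2+\gamma).$$
So $(1+C\gamma^2)^{-t}(e_t^2+\gamma)$ is a nonnegative supermartingale starting at $\gamma$. The maximal inequality finishes the proof. ∎

## Appendix C: Long-Run Behavior of the Reduced Process

In this appendix constants do not depend on $\tau$, except in the terms $O(\gamma^k)$, which keep their meaning from Appendix B. Errors that vanish as $N\to\infty$ are suppressed.

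Use the time $u=\gamma^2t\in[0,\tau]$, and let $u_0=\log\tau$. Write $\mathcal D=(b^l\otimes q^{l-1})_l$ for the drift. Decompose $\theta=\bar\theta+\mathcal M$, where $\bar\theta(u)=\theta(0)+\int_0^u\mathcal D$ and $\mathcal M$ is the martingale in (5). Put
$$\lambda=\|\bar a\|,\qquad S=\sum_{l\ge1}B_l,\qquad S_+=\sum_{l\ge2}B_l,\qquad J(u)=\int_0^uS_+\mathbb E|c|^2,\qquad P(u)=\int_0^u\|\mathcal D\| .$$
The imbalance between layers is
$$\mathcal Q=\sum_{l=2}^{L-1}\|\bar W_{l+1}^\top\bar W_{l+1}-\bar W_l\bar W_l^\top\|_{\rm nuc}.$$

**Lemma 13.** With high probability, for all $u$,
$$\|\mathcal M\|\le2(J+\log u_0),\qquad \mathcal Q\lesssim(1+P)(J+\log u_0).$$

*Proof.* The predictable quadratic variation of $\mathcal M$ is at most $CJ$. By Doob's inequality, the probability that $\|\mathcal M\|>2^k$ while $J\le2^k$ is at most $C2^{-k}$. Sum over $2^k\ge\log u_0$.

The derivative of the $l$-th matrix in $\mathcal Q$ is
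$$(\bar W_{l+1}^\top b^{l+1})\otimes q^l-b^l\otimes(\bar W_lq^{l-1})$$
plus its transpose. Replacing each $\bar W$ by $M$ costs at most $C(1+\|\mathcal M\|)\|\mathcal D\|$ in nuclear norm. The displayed matrix then becomes $\eta_lb^l\otimes b^l$, whose nuclear norm is at most $CJ'$. Integrate. ∎

**Lemma 14 (Leaving initialization).** With high probability, $\|\theta\|\le u_0$ and $\|U\|\lesssim\tau^{-1/2}$ on $[0,u_0]$, and at time $u_0$,
$$\sqrt{u_0}\le\lambda^{2L}\lesssim u_0^L,\qquad J\lesssim\log u_0,\qquad P\lesssim\lambda\sqrt{\log u_0}.$$

*Proof.* Stop if $\|\theta\|>u_0$ or $\|U\|>1$. Until then $\|U\|\lesssim\tau^{-1/2}+u_0^C/\tau$, and $1/(\gamma^2N)\lesssim\tau^{-1/2}$. So we may set $U,m,\zeta,\kappa$ to zero in the drift, at a cost smaller than every power of $1/u_0$.

Then $c=\Theta^{-1}y$. Put $V=y^\top\Theta^{-1}y$. We have $\partial V/\partial B_k=-2\eta_k$ and
$$\mathcal D=\tfrac12\sum_{k<L}\eta_k\nabla B_k=-\tfrac14\nabla V .$$

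We compute the increment of $B_k$ over one task. Proposition 12 lets us assume regularity. The increment of $W_l$ is $\gamma Z_l+O(\gamma^2)$. By Lemma 9,
$$Z_l^\top b^l=B_l\sum_ic_i\phi_i+O(\sqrt\gamma),\qquad M_l^\top\phi_i=\phi_i+O(\gamma)\quad(l<L).$$
So the increment of $b^k$ is $\gamma\big(\sum_{l>k}B_l\big)\sum_ic_i\phi_i+O(\gamma^{3/2})$.

Now pair the exact multilinear expansion of this increment with $b^k$. The terms of order $\gamma$ and $\gamma^2$ that contain a factor $Z_l^\top$ pair some $\phi_i$ with a vector determined by the past. Each gains a factor $O(\gamma)$. Hence the increment of $B_k$ is
$$\gamma^2\Big[\langle\nabla B_k,\mathcal D\rangle+\Big(\sum_{l>k}B_l\Big)^2c^\top\Phi c\Big],$$
plus a centered $O(\gamma^2)$ term and an $O(\gamma^{5/2})$ term. The sums of these two errors over tasks vanish as $N\to\infty$. In integrated form, we obtain
$$(\|a\|^2)'=V,\qquad -(\log V)'\ge V^{-1}\big(4\|\mathcal D\|^2+2\eta_1S_+^2\,c^\top\Phi c\big).$$

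All $K_l$ are positive definite, so $|c|\asymp V\asymp1/S$ and $\eta_k\asymp S^{-2}$. Also
$$\langle q^{l-1},b^{l-1}\rangle=\sum_{k<l}\eta_kB_k\ge\eta_1B_1,$$
which gives $\|\mathcal D\|^2\gtrsim S_+B_1^2/S^5$. One of $B_1$ and $S_+$ is at least $S/2$. In either case,
$$-(\log V)'\gtrsim S\|\mathcal D\|^2+S_+/S^2 .$$
Since $V\gtrsim u_0^{-C}$, it follows that $J+\int S\|\mathcal D\|^2\lesssim\log u_0$.

Let $\mathcal I=1+\int V\lesssim u_0$, with the integral taken over the whole stopped interval. Cauchy–Schwarz gives $P\lesssim\sqrt{\mathcal I\log u_0}$. By Lemma 13, $\|\theta\|\lesssim\sqrt{\mathcal I}\log u_0$, so the process is never stopped.

Throughout the interval, $S\lesssim(\mathcal I\log^2u_0)^{L-1}$. Therefore $\mathcal I^L\gtrsim u_0/\log^{2L-2}u_0$. Finally, $\lambda(u_0)^2\asymp\mathcal I$ by the equation for $\|a\|^2$ and the bound on $\mathcal M$. ∎

Define the shifted time
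$$\bar u=u-u_0+\lambda(u_0)^{2L}/(L|y|_*^2).$$
For $u\ge u_0$, we have $\bar u\gtrsim\sqrt{u_0}$ and $\bar u=u+o(\tau)$. Put $\theta_*=\theta(u_0)/\lambda(u_0)$ and $v_*=b^1(u_0)/\|b^1(u_0)\|$.

**Proposition 15 (Aligned growth).** With high probability, $\|\theta_*\|\lesssim1$ and, uniformly for $u\in[u_0,\tau]$,
$$\lambda^{2L}\asymp\bar u,\qquad \lambda^{2L}/\tau=H(u/\tau)+o(1),\qquad \tau^\beta U_i=w_i(u/\tau)v_*+o(1),$$
$$\theta=\lambda(\theta_*+o(1)),\qquad b^1=\lambda^{L-1}(v_*+o(1)),\qquad \Theta=\lambda^{2L-2}(K+o(1)).$$

*Proof.* Choose $C_0$ so that $2/C_0<H(z)/z<C_0/2$ and $|w(z)|<C_0/2$ on $(0,2]$. Stop when one of the following fails:

1. $\bar u/C_0\le\lambda^{2L}\le C_0\bar u$;
2. $\|U\|\le C_0\tau^{-\beta}$;
3. $\mathcal Q\le\lambda^{3/2}$ and $\|\mathcal M\|\le\lambda^{1/4}$.

By Lemmas 13 and 14, all three hold at $u_0$. Let $\epsilon=\lambda^{-1/4}$ and $\ell=\lambda^{L-1}$. The estimates in this proof are pathwise.

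**Alignment.** Put $v_L=1$ and $v_{l-1}=\bar W_l^\top v_l/\|\bar W_l^\top v_l\|$. Suppose
$$\bar W_{l+1}^\top\bar W_{l+1}=\lambda^2v_l\otimes v_l+O(\lambda^{3/2})$$
in nuclear norm. This is exact for $l=L-1$. By condition 3, the same estimate holds for $\bar W_l\bar W_l^\top$. Thus
$$\|\bar W_l^\top v_l\|^2=\lambda^2+O(\lambda^{3/2}),\qquad\|(I-v_l\otimes v_l)\bar W_l\|^2\lesssim\lambda^{3/2}.$$
These give the hypothesis for $l-1$. By induction,
$$W_l=\lambda(v_l\otimes v_{l-1}+O(\epsilon)),\qquad b^l=\lambda^{L-l}(v_l+O(\epsilon)),\qquad\Theta=\ell^2(K+O(\epsilon)).$$

**Drift.** Write $\ell U_i=\tilde m_iv_1+\ell U_i^\perp$ with $U_i^\perp\perp v_1$, and put $\tilde\omega=\ell^2/(\gamma^2N)$. By conditions 1 and 2, both $\ell\|U\|$ and $\tilde\omega$ are bounded. Since $\mathbb E\zeta\zeta^\top=B_1\Phi/(\gamma^2N)$,
$$\ell^2\bar c=K^{-1}(y-\tilde m)+O(\epsilon),\qquad 2\ell^4\eta_1=|y-\tilde m|_*^2+\chi\tilde\omega+O(\epsilon),\qquad\ell^4\kappa=\chi\tilde\omega+O(\epsilon).$$
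Let $g=|y|_*^2-|\tilde m|_*^2-\chi\tilde\omega$ and $\epsilon_1=\epsilon+\ell\|U^\perp\|$. Then
$$q^1=\ell^{-3}\big(\tfrac g2v_1+O(\epsilon_1)\big).$$
For $l\ge2$, the term $\eta_lb^l$ is smaller than the scale $\lambda^{l-1}\ell^{-3}$ of $q^l$ by a factor $O(\lambda^{2-2l})$. Hence
$$\bar\theta'=\lambda^{-2L}\big(\tfrac g2\bar\theta+O(\lambda\epsilon_1)\big).$$
The vector $v_1$ is a smooth function of $\bar\theta/\lambda$, so
$$(\lambda^{2L})'=Lg+O(\epsilon_1),\qquad\|(\bar\theta/\lambda)'\|+\|v_1'\|\lesssim\epsilon_1/\bar u. \tag{8}$$
After linear interpolation, (5) also gives
$$U_i'=\frac{\varsigma}{\tau\ell}\big((A(y-\tilde m))_iv_1+O(\epsilon)\big). \tag{9}$$

**Condition 3 persists.** The estimates above give $J'\lesssim1/\bar u$ and $P'\lesssim\lambda/\bar u$. By Lemmas 13 and 14, $\|\mathcal M\|\lesssim\log\bar u$ and $\mathcal Q\lesssim\lambda\log^2\bar u$. So condition 3 is not the first to fail.

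**The direction freezes.** Let $z=\bar u/\tau$ and $\tilde U=\tau^\beta U$. Initially $\|\tilde U\|\lesssim\tau^{\beta-1/2}\to0$. By (8) and (9),
$$\|d\tilde U^\perp/dz\|\lesssim\epsilon/z+z^{\beta-1}\|\tilde U^\perp\| .$$
Here $\int\epsilon\,dz/z\lesssim\lambda(u_0)^{-1/4}\to0$, and $z^{\beta-1}$ is integrable. Gronwall's inequality gives $\sup\|\tilde U^\perp\|\to0$. By (8), the total variations of $\bar\theta/\lambda$ and $v_1$ tend to zero.

**The gain converges.** Put $\tilde H=\lambda^{2L}/\tau$ and $\tilde w_i=\langle\tilde U_i,v_1\rangle$. By (8) and (9), they satisfy the integral form of (2) with vanishing errors.

Initially $\tilde H=L|y|_*^2z$, and $g=|y|_*^2+O(z^{2\beta})$. So condition 1 cannot fail before $z$ reaches a fixed positive value.

Up to the stopping time, condition 1 gives the integrable bound $\tilde H^{-\beta}\lesssim z^{-\beta}$. The Arzelà–Ascoli theorem and Lemma 7 then show that $(\tilde H,\tilde w)\to(H,w)$ uniformly. By the choice of $C_0$, neither condition 1 nor condition 2 fails before $u=\tau$. ∎

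## Appendix D: Proof of Theorem 3

By Lemma 14 and Proposition 15, the early stop in Proposition 12 is avoided with high probability. So every task is fitted exactly, and the network follows the reduced process throughout.

The final weights depend on $\xi^t$, so Lemma 10 does not apply to them directly. We compare them with
$$\theta^\sharp=\lambda_\sharp\theta_*,\qquad U_i^\sharp=\tau^{-\beta}w_i(1)v_*,\qquad\text{where}\quad\lambda_\sharp=(\tau H(1))^{1/(2L)} .$$
These are determined at time $u_0$, and by tightness we may treat them as regular. Note that $\lambda_\sharp^{L-1}\asymp\tau^\beta$. Propositions 12 and 15 give
$$\|\hat\theta_T-\theta^\sharp\|=o(\lambda_\sharp),\qquad\|\hat U_T-U^\sharp\|=o(\tau^{-\beta}). \tag{10}$$

**A deterministic estimate.** Take weights $\theta,\theta'$ of norm $O(\lambda_\sharp)$, with first-layer preactivations $\xi+d$ and $\xi+d'$. Let $\phi=\sigma(\xi)$ and
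$$[d,\theta]=\|d\|+\lambda_\sharp^{-1}\sum_{l=2}^L\|W_l\phi\| .$$
Induction over the layers gives $\|h^l-\xi\|\lesssim\lambda_\sharp^{l-1}[d,\theta]$. To compare the two networks, use
$$W\sigma(h)-W'\sigma(h')=W'(\sigma(h)-\sigma(h'))+(W-W')\phi+(W-W')(\sigma(h)-\phi).$$
A second induction yields
$$|f|\lesssim\frac{\tau^\beta}\gamma[d,\theta],\qquad|f-f'|\lesssim\frac{\tau^\beta}\gamma\Big([d-d',\theta-\theta']+\frac{\|\theta-\theta'\|}{\lambda_\sharp}[d,\theta]\Big). \tag{11}$$

**Averaging over tasks.** Fix $z_1\in(0,1]$. An $N\times T'$ matrix with independent, centered, bounded entries has operator norm $O(\sqrt N+\sqrt{T'})$ with probability tending to one (Vershynin, 2018, Theorem 4.4.5). Apply this to the columns $\phi_i^t$. Simultaneously for *all* matrices and linear functionals $E$,
$$\frac1T\sum_{t\le z_1T}\|E\phi_i^t\|^2\lesssim\Big(\frac1T+\frac{z_1}N\Big)\|E\|^2\lesssim\gamma^2\tau^{-2\beta}(z_1+o(1))\|E\|^2 . \tag{12}$$

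For adapted quantities with bounded moments, an average over tasks differs from the average of the conditional means by a martingale term that vanishes as $N\to\infty$. We have $B_1\mathbb E|c|^2\lesssim1$ before $u_0$, and $B_1\mathbb E|c|^2\lesssim\bar u^{-2\beta}$ afterwards. So (7) gives
$$\frac1T\sum_{t\le z_1T}\|\Delta^t\|^2\lesssim\gamma^2\tau^{-2\beta}\big(z_1^{1/L}+o(1)\big). \tag{13}$$

**Early tasks.** By (4) and (11)–(13), the tasks $t\le z_1T$ contribute at most $Cz_1^{1/L}+o(1)$ to $\frac1T\sum_t|f_T(X_t)|^2$. The same bound holds for $\pi(t/T)$, since $|\pi(z)|\lesssim z^{-\beta}$.

**Remaining tasks.** Use (10) and (11), together with (12) and (13) summed over all tasks. They show that replacing $(\hat\theta_T,\hat U_T)$ by $(\theta^\sharp,U^\sharp)$ changes the predictions by $o(1)$ in mean square over $t$.

Let $t>z_1T$. Let $b^1,c,\zeta$ be the reduced quantities for task $t$, and let $b^\sharp$ be the vector $b^1$ of $\theta^\sharp$. By (4) and (7), Lemma 10 applies to the modified network, with $v^1=b^1$ and $v^l=0$ for $l\ge2$. Up to an error that vanishes as $N\to\infty$, its predictions are
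$$\gamma^{-1}\langle b^\sharp,\phi_i^t\rangle+\langle b^\sharp,U_i^\sharp\rangle+(Kc)_i\langle b^\sharp,b^1\rangle .$$

Put $\varrho=\Lambda(1)/\Lambda(t/T)$. Proposition 15 gives $b^\sharp=\varrho b^1+o(\tau^\beta)$, and both vectors are determined before task $t$. We evaluate the three terms.

- The first is $\varrho\zeta_i$ plus a centered error of conditional variance $o(\tau^{2\beta})/(\gamma^2N)=o(1)$.
- The second is $m_i(1)+o(1)$.
- The third is $\varrho\,(y-m(t/T)-\zeta)_i+o(1)(1+|\zeta|)$, and $\mathbb E|\zeta|^2\lesssim1$.

The noise $\zeta$ cancels, and the sum is $\pi_i(t/T)+o(1)$ in mean square over $t$. Letting $z_1\to0$ proves the convergence of the predictions.

Finally, $\pi$ is continuous on $(0,1]$ and is $O(z^{-\beta})$ with $2\beta<1$. The Riemann sums of $|\pi-y|^2$ therefore converge to its integral. Since $f_t(X_t)=y$ for every $t$, this gives $F\to\mathcal F_L(\varsigma,\omega)$. ∎
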